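# Sharp Limits of Capacitated Assignment in Flow-Based Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-Based Distribution Matching (FBDM) assigns a minibatch of $B$ representations to $K$ reference centers under a per-center capacity. Its bound on the distance from the representation law to the reference contains a mixture-weight error in addition to the training loss. We determine how far this term can be removed.

We consider i.i.d. batches and a uniform reference on $K$ separated points, with $K$ large and $K\le B\le K^2$. The guarantees studied have the form $W_1^2\le A\mathcal L+\eta$ for all representation laws, where $\mathcal L$ is the expected assignment cost and $A$ is a sufficiently large fixed constant. Put $\ell=1+\log(B/K)$. With per-center capacities, the best such guarantee has value of order $(K/\ell)/B$ at a perfect encoder. Over all constraints on center occupancies, the optimal order is $\sqrt{K/\ell}/B$. One shared pool of overflow slots attains this order with $\eta=0$, and the assignment remains a linear assignment problem. For bounded $B/K$, pooling therefore replaces a constant by the optimal rate $B^{-1/2}$.

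## 1 Introduction

Self-supervised learning needs a mechanism that keeps different images apart. FBDM (Jiao et al., 2026) supplies one by assigning each image to a fixed reference center and regressing the velocity of a spherical path toward it. Equal quotas would send some images to unsuitable centers merely because minibatch counts fluctuate. FBDM therefore gives every center spare capacity.

This slack weakens the matching guarantee. The velocity-energy proposition of Jiao et al. (2026, Appendix D.1) states that

$$
W_1(\mu_f,\nu_\varepsilon)\le\mathcal E+2\delta_{\rm mix},
\qquad
\mathcal E=\sqrt{d^\star/\kappa_s}\left(\sqrt{\mathcal R_{\rm FM}}+\sqrt{\mathcal K_\phi}\right).
\tag{1}
$$

Here $\mu_f$ is the representation law in dimension $d^\star$, and $\nu_\varepsilon$ is the reference with perturbation size $\varepsilon$. The terms $\mathcal R_{\rm FM}$ and $\mathcal K_\phi$ are the coordinate-averaged regression risk and velocity energy, and $\kappa_s$ is the mean squared clock speed. The last term, $\delta_{\rm mix}$, is the total variation distance between the assigned and intended center frequencies. The bound (1) does not control it by the loss.

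A small capacity charges even a perfect encoder, while a large capacity barely charges an encoder that ignores many centers. We ask whether tuning can resolve this conflict, and whether another assignment rule does better.

For i.i.d. batches and a uniform reference on sufficiently many separated points, our contributions are:

- We find the exact order of the best loss-based $W_1$ guarantee for $K\le B\le K^2$, both for per-center capacities and for arbitrary occupancy constraints.
- We show that pooled slack attains the latter order. It removes $\delta_{\rm mix}$ from (1) at the price of a constant factor and an $O(\varepsilon)$ term.
- For nearly equidistant centers and bounded $B/K$, we show that a common per-center capacity leaves a constant error even after the minimum loss is subtracted.

## 2 Related Work

Equal center quotas are used in SeLa and SwAV (Asano et al., 2020; Caron et al., 2020). Bellemare et al. (2017) and Fatras et al. (2020) study the bias of minibatch transport. Boïté et al. (2026) give convergence rates for expected batch plans, and Jeon et al. (2026) bound the finite-batch error of balanced Sinkhorn fields from below. Our bounds optimize over the constraint itself and are uniform in the number of centers.

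The pooled rule is a form of partial transport. Nguyen et al. (2022) proposed partial transport to reduce incorrect minibatch matches. Our contribution is the choice of pool size and the proof of its optimality.

The closest mathematical work is on uniformity testing. We use the paired alternatives of Paninski (2008). We also follow Diakonikolas et al. (2018) in analyzing an empirical total variation statistic through majorization and a Hessian bound. The scale $\sqrt K/B$ is the squared testing radius from that literature. An assignment guarantee asks for something different: its expected cost must dominate the squared distance at every scale, including for laws not supported on the centers. Rare batches can carry this expectation, so the lower bound needs high likelihood-ratio moments, and the optimal rate has a logarithm in its denominator.

## 3 Pooled-Capacity Assignment

**Notation.** We write $K$ for the number of centers, called $K'$ in FBDM. The centers $c_1,\dots,c_K$ are unit vectors with $\|c_k-c_l\|\ge\Delta>0$ for $k\ne l$, and $\nu$ is their uniform law. Set

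$$
b=B/K,\qquad \ell=1+\log b\quad(b\ge1).
$$

Wasserstein distances use the Euclidean metric. No constant depends on the dimension.

### 3.1 Assignment Rules

An *assignment rule* maps unit vectors $z_1,\dots,z_B$ to labels $\alpha\in[K]^B$, possibly at random.

An *occupancy rule* is specified by a nonempty set $\mathcal N$ of count vectors with total $B$. It maximizes $\sum_i z_i^\top c_{\alpha(i)}$ among the labelings whose count vector lies in $\mathcal N$.

A *capacity rule* is an occupancy rule with $\mathcal N=\{n:n_k\le m_k\text{ for all }k\}$, where $\sum_km_k\ge B$. FBDM uses a common capacity $m_k=m$. Unless stated otherwise, $\mathcal N$ may be drawn at random independently of the batch.

### 3.2 A Shared Pool of Overflow Slots

For integers $m\ge b$ and $M\ge0$, define the overflow and its constraint by

$$
H(n)=\sum_k(n_k-m)_+,\qquad \mathcal N_{m,M}=\{n:H(n)\le M\}.
\tag{2}
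$$

To compute the assignment, create $m$ slots at each center and $M$ shared slots. A sample placed in a shared slot receives its nearest center, with score $\max_kz^\top c_k$.

Every slot assignment satisfies (2). Conversely, any labeling satisfying (2) can put its overflow into the shared slots without lowering its score. One linear assignment problem therefore computes the rule.

**Choosing the pool.** Suppose $B\ge K$, and let $N$ be the count vector of $B$ independent uniform labels. The *pooled rule* uses

$$
m=\lceil b\rceil,\qquad \tau=\frac1{2\sqrt b},\qquad
t=\max\{j\in\mathbb Z:\Pr(H(N)\ge j)\ge\tau\},\qquad M=(t-2)_+.
\tag{3}
$$

These choices depend only on $B$ and $K$. When $B=K$, the pool size is essentially the median number of empty centers.

## 4 Numerical Illustration

The main FBDM configurations have $1\le b\le4$, counting the ImageNet assignment window as one batch. That window has $B=K=4096$. The table gives the expected minimum fraction of images that must leave their own center at this size. Its entries are Poisson and normal approximations and are not used in the proofs.

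| Rule | Encoder uniform on all centers | Encoder uniform on half the centers |
|---|---:|---:|
| Equal quotas, $m=1$ | 36.8% | 56.8% |
| Capacity $m=3$ | 2.3% | 10.9% |
| Capacity $m=5$, as in FBDM | 0.07% | 1.1% |
| Pooled rule | 0.2% | 20% |

## 5 Theoretical Analysis

### 5.1 Questions Behind the Analysis

We ask (i) how accurately a loss based on per-center capacities can certify matching, (ii) how much any other rule can gain, and (iii) whether the limits persist for excess loss, shorter batches, or a stronger metric. The proofs are in the appendices.

### 5.2 Population Cost and Resolution

For independent $Z_1,\dots,Z_B$ with law $\mu$ on the sphere, let

$$
\mathcal L(\mu)=\mathbb E\,\frac1B\sum_i\|Z_i-c_{\alpha(i)}\|^2.
$$

This is the quantity that $\mathcal E$ measures. To see this, let $\omega$ be the angle from a representation to its target. The target velocity has mean squared norm $\kappa_s\mathbb E\omega^2$. The triangle inequality gives

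$$
\mathcal E\ge(\mathbb E\omega^2)^{1/2},
\tag{4}
$$

with equality for the zero field. Any field minimizing $\mathcal R_{\rm FM}+\beta\mathcal K_\phi$, with $\beta\ge1$, is within a factor $\sqrt2$ of equality. For identical views and $\varepsilon=0$, such a field has $\mathcal L\le\mathcal E^2\le(\pi^2/2)\mathcal L$. Lower bounds in terms of $\mathcal L$ therefore apply to guarantees in terms of $\mathcal E$.

**Definition (Resolution).** For $A>0$, the resolution of a rule is

$$
\rho_A=\inf\left\{A\mathcal L(\nu)+\eta:\ \eta\ge0,\quad W_1(\mu,\nu)^2\le A\mathcal L(\mu)+\eta\ \text{ for all }\mu\right\}.
\tag{5}
$$

Thus $\rho_A$ is the smallest squared distance that a valid guarantee can report for a perfect encoder.

### 5.3 Matching Lower and Upper Bounds

**Theorem 1 (Limits of minibatch assignment).** Fix $A,\Delta>0$. There is $c=c(A,\Delta)>0$ such that, for $K\ge4$ and $K\le B\le K^2$:

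(a) every capacity rule has $\rho_A\ge c\,(K/\ell)/B$;

(b) every occupancy rule has $\rho_A\ge c\sqrt{K/\ell}\,/B$;

(c) every assignment rule has $\rho_A\ge c\sqrt{K/(1+\log B)}\,/B$.

**Theorem 2 (Both occupancy bounds are attained).** There are absolute constants $C,K_0$ such that the following holds for $A\ge C/\Delta^2$, $K\ge K_0$ and $K\le B\le K^2$.

(a) The pooled rule satisfies

$$
W_1(\mu,\nu)^2\le A\mathcal L(\mu)\quad\text{for all }\mu,
\qquad
\mathcal L(\nu)\le\frac{16\sqrt{K/\ell}}B.
$$

(b) Some deterministic common capacity has $\rho_A\le CA\,(K/\ell)/B$.

Up to constants, pooling replaces $B\rho_A$ by its square root, and no occupancy constraint does better. Part (a) also places every global minimizer of the pooled cost within $O\big(\Delta^{-1}(K/\ell)^{1/4}B^{-1/2}\big)$ of $\nu$ in $W_1$.

**Corollary 3 (FBDM without the mixture-weight term).** Let $K\ge K_0$ and $K\le B\le K^2$. Apply the pooled rule to the two-view consensus vectors of an i.i.d. batch with non-antipodal views. For an absolute constant $C$, every encoder and velocity field satisfy

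$$
W_1(\mu_f,\nu_\varepsilon)\le\frac C\Delta(\mathcal E+\varepsilon).
$$

### 5.4 Excess Loss, Short Batches and Stronger Metrics

The cost at the reference might be a harmless offset. The next result shows that, for a common capacity, subtracting the minimum does not remove the obstruction.

**Theorem 4 (Excess loss leaves a constant error).** Fix $A,\Delta>0$ and $b_*\ge1$. There are $\chi,c>0$ and $K_1$ with the following property. Suppose $K\ge K_1$, $1\le b\le b_*$, and

$$
\Delta^2\le\|c_k-c_l\|^2\le\Delta^2+\chi\qquad(k\ne l).
$$

Then, for every deterministic common capacity $m\ge b$, some law $\mu$ satisfies

$$
W_1(\mu,\nu)^2\ge A\big(\mathcal L(\mu)-\inf\mathcal L\big)+c.
$$

For small capacities, the proof shows that every global minimizer stays away from $\nu$. For large capacities, a law using half the centers is nearly optimal.

**Proposition 5 (Batch size and metric).** Let $K\ge2$.

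(a) If $b\le\Delta^2/(144A)$, every occupancy rule has $\rho_A\ge\Delta^4/72$.

(b) If $B\ge K$ and $W_2$ replaces $W_1$ in (5), every occupancy rule has resolution at least $c(A,\Delta)\sqrt{K/B}$. Equal quotas attain this order when $K$ divides $B$ and $A\ge1$.

## 6 Conclusion

For a separated uniform reference and $K\le B\le K^2$, per-center capacities give vanishing resolution only if $B/K\to\infty$. Pooling does so already at $B=K$, at the optimal rate among occupancy rules. No occupancy rule does so when $B/K\to0$.

These are population statements about distribution matching. We have not optimized the constants, trained networks with the pooled rule, or shown a gain in downstream accuracy.

## Appendix A Preliminaries

### A.1 Key Notation and Proof Sketch

Let $u=(1/K,\dots,1/K)$. Under $\mathbb E_w$, the labels $X_1,\dots,X_B$ are independent with law $w$, and $N$ is their count vector. For an occupancy rule, put

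$$
D(n)=\min_{n'\in\mathcal N}\tfrac12\|n-n'\|_1.
$$

This is the least number of labels that must change, and altering one label changes it by at most one. Moving excess samples to free slots shows that $D=\sum_k(n_k-m_k)_+$ for a capacity rule, and $D=(H-M)_+$ for (2).

Pair the centers as $(2j-1,2j)$ for $j\le h=\lfloor K/2\rfloor$. For $\delta\in[0,1]$ and $\sigma\in\{-1,0,1\}^h$, define

$$
w^{\sigma,\delta}_{2j-1}=\frac{1+\delta\sigma_j}K,\qquad
w^{\sigma,\delta}_{2j}=\frac{1-\delta\sigma_j}K.
$$

An unpaired center keeps weight $1/K$. Write $w^\delta$ when all signs equal $1$. If all signs are nonzero, then $\mathrm{TV}(w^{\sigma,\delta},u)=h\delta/K\ge\delta/3$.

**Proof sketch.** The argument has three steps.

1. Separation of the centers reduces the assignment cost to $\mathbb E_wD$.
2. For the lower bounds, random signs hide the imbalance. High moments of the likelihood ratio then compare the expected costs.
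3. For the upper bound, the probability that the pool is full controls the curvature of $\mathbb E_wD$. An entropy inequality controls its value at $u$.

### A.2 Standard Facts

We use the following results. Facts (F1) and (F2) are in Boucheron et al. (2013), and (F3) is due to Rinott (1973).

**(F1)** Let $Y$ be a function of $B$ independent variables, each of which can change it by at most one. Then $\operatorname{Var}Y\le B$ and $\Pr(Y\ge\mathbb EY+s)\le e^{-2s^2/B}$ for $s\ge0$.

**(F2)** For $Y\ge0$ on a product space, $\operatorname{Ent}Y\le\sum_i\mathbb E\operatorname{Ent}_iY$. Here $\operatorname{Ent}Y=\mathbb E[Y\log(Y/\mathbb EY)]$, and $\operatorname{Ent}_i$ integrates only coordinate $i$.

**(F3)** If $\Psi$ is Schur-convex, then so is $w\mapsto\mathbb E_w\Psi(N)$. This applies to every nondecreasing function of $H$, because $H$ is symmetric and convex.

**(F4)** Stirling's formula gives three estimates.

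- A Poisson variable of mean $x\ge1/4$ takes each nonnegative integer value within $6\sqrt x$ of $x$ with probability at least $c/\sqrt x$.
- A Poisson variable of integer mean $n\ge1$ equals $n$ with probability at least $1/(e\sqrt n)$.
- A binomial variable of mean $x$ and variance $v\to\infty$ equals $j$ with probability $(1+o(1))(2\pi v)^{-1/2}e^{-(j-x)^2/(2v)}$, uniformly over its parameters and over integers $j$ with $|j-x|\le v^{3/5}$.

### A.3 Reduction to Counts

**Lemma 6 (Assignment cost and relabeling).** For an occupancy rule and $\mu=\sum_kw_k\delta_{c_k}$,

$$
\frac{\Delta^2}B\mathbb E_wD\le\mathcal L(\mu)\le\frac4B\mathbb E_wD,
\qquad W_p(\mu,\nu)^p\ge\Delta^p\,\mathrm{TV}(w,u).
\tag{6}
$$

If $\mathbb E_wD\ge\gamma B\,\mathrm{TV}(w,u)^2$ for all $w$, then every law $\mu$ on the sphere satisfies

$$
W_1(\mu,\nu)\le\Big(1+\frac4{\Delta\sqrt\gamma}\Big)\sqrt{\mathcal L(\mu)}.
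$$

*Proof.* A sample located at a center costs zero if it stays there, and between $\Delta^2$ and $4$ otherwise. Any coupling with $\nu$ moves mass at least $\mathrm{TV}(w,u)$ by at least $\Delta$. This proves (6).

For general $\mu$, let $X$ label a nearest center to $Z\sim\mu$, and let $w$ be the law of $X$. Every other center is at distance at least $\Delta/2$ from $Z$. Hence

$$
\mathcal L(\mu)\ge\mathbb E\|Z-c_X\|^2,
\qquad
\mathcal L(\mu)\ge\frac{\Delta^2}{4B}\mathbb E_wD.
$$

Substitute these into $W_1(\mu,\nu)\le\mathbb E\|Z-c_X\|+2\,\mathrm{TV}(w,u)$. ∎

## Appendix B Lower Bounds

### B.1 Hiding an Imbalance

Let $P$ be the law of $B$ independent uniform labels. For $J\subseteq[h]$, draw independent uniform signs on $J$ and set $\sigma_j=0$ elsewhere. Then draw the labels independently from $w^{\sigma,\delta}$. Call their unconditional law $Q_J$, and write $\Lambda_J=dQ_J/dP$ and $Q=Q_{[h]}$.

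**Lemma 7 (Likelihood-ratio moments).** If $p\ge2$ is an integer, $\delta p\le1$ and $b\delta^2p\le1/16$, then

$$
\|\Lambda_J\|_{L^p(P)}\le\exp\big(100|J|b^2\delta^4p\big).
$$

*Proof.* For independent uniform signs $s_1,\dots,s_p$, set

$$
\xi=\tfrac12\prod_i(1+\delta s_i)+\tfrac12\prod_i(1-\delta s_i)-1,
\qquad S=\sum_is_i,\qquad V=S^2/p.
$$

Expand $\Lambda_J^p$ using $p$ independent sign vectors. With independent copies $\xi_j$ of $\xi$, this gives

$$
\mathbb E_P\Lambda_J^p=\mathbb E\Big(1+\frac2K\sum_{j\in J}\xi_j\Big)^B\le\big(\mathbb Ee^{2b\xi}\big)^{|J|}.
$$

We have $\mathbb E\xi=0$. The arithmetic–geometric mean inequality and $1+x\le e^x$ give

$$
-\frac{p\delta^2}2\le(1-\delta^2)^{p/2}-1\le\xi\le\cosh(\delta S)-1\le\delta^2pV.
$$

In particular, $2b\xi\le V/8$.

For a standard Gaussian $G$,

$$
\mathbb Ee^{V/4}=\mathbb Ee^{GS/\sqrt{2p}}\le\mathbb Ee^{G^2/4}=\sqrt2.
$$

Use $e^x\le1+x+\frac12x^2e^{x_+}$ and $V^2+\frac14\le35e^{V/8}$ to obtain

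$$
\mathbb Ee^{2b\xi}\le1+2b^2\delta^4p^2\,\mathbb E\big[(V^2+\tfrac14)e^{V/8}\big]\le1+100b^2\delta^4p^2.
$$

Raising this to the power $|J|/p$ proves the claim. ∎

**Lemma 8 (Comparison of expectations).** If $p\ge2$, $\|\Lambda_J\|_p\le e$ and $Y\ge0$, then

$$
\mathbb E_{Q_J}Y\le e^3\Big(2\mathbb E_PY+e^{-p}\sqrt{\operatorname{Var}_PY}\Big).
$$

*Proof.* Hölder's inequality and interpolation give

$$
\mathbb E_{Q_J}Y\le e\|Y\|_{p/(p-1)}\le e^3\|Y\|_1^{1-2/p}\big(e^{-p}\|Y\|_2\big)^{2/p}.
$$

The weighted geometric mean is at most $\|Y\|_1+e^{-p}\|Y\|_2$. Finally, $\|Y\|_2\le\|Y\|_1+\sqrt{\operatorname{Var}_PY}$. ∎

### B.2 Proof of Theorem 1

In case (c), redefine $D$ as the expected number of samples sent away from their own center, given the labels. Then $0\le D\le B$, and (6) still holds.

We treat the three cases together, with the following parameters.

| Case | $g$ | $r$ | $s$ |
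|---|---|---|---|
| (a) | $\ell$ | $\ell$ | $b^{-1/2}$ |
| (b) | $K$ | $\ell$ | $B^{-1/2}$ |
| (c) | $K$ | $1+\log B$ | $1$ |

In each case $1\le r\le g$. Let $a\ge4$ be a constant to be fixed. Choose an integer $p\in[ar/2,ar]$ and put

$$
\delta^2=\frac1{16a^2b\sqrt{gr}}.
$$

Then $b\delta^2p\le1/16$. Also $\delta^2p^2\le r^{3/2}/(16b\sqrt g)\le1$. The last inequality uses $\ell\le b$ in cases (a) and (b), and $(1+2\log K)^{3/2}\le16\sqrt K$ in case (c). Lemma 7 therefore gives $\|\Lambda_J\|_p\le e$ whenever $|J|\le g$.

We claim that

$$
\frac{\mathbb E_QD}B\le e^3\Big(\frac{2\mathbb E_PD}B+e^{-p}s\Big).
\tag{7}
$$

In cases (b) and (c), apply Lemma 8 to $D$ with $J=[h]$. The variance is at most $B$ in case (b), by (F1), and at most $B^2$ in case (c).

In case (a), let $j$ be the pair containing center $k$. The variable $(N_k-m_k)_+$ has the same law under $Q$ and $Q_{\{j\}}$, and its variance under $P$ is at most $b$. Apply Lemma 8 with $J=\{j\}$ and sum over $k$. An unpaired count has the same law under $P$ and $Q$.

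This proves (7). For random $\mathcal N$, average it over $\mathcal N$.

In all three cases $b\sqrt{gr}\,s\le e^{2r}$. Therefore

$$
e^{-p}s\le16a^2e^{(2-a/2)r}\delta^2\le16a^2e^{2-a/2}\delta^2.
$$

Let $\eta$ be admissible in (5). Apply the guarantee to each law $\sum_kw_k^{\sigma,\delta}\delta_{c_k}$ and average over $\sigma\in\{-1,1\}^h$. By (6) and (7),

$$
\frac{\Delta^2\delta^2}9\le\frac{8e^3}{\Delta^2}A\mathcal L(\nu)+\eta+64e^5Aa^2e^{-a/2}\delta^2.
$$

Choose $a=a(A,\Delta)$ so that the last term is at most $\Delta^2\delta^2/18$. It follows that

$$
A\mathcal L(\nu)+\eta\ge\frac{c(A,\Delta)}{b\sqrt{gr}},
$$

which is the stated bound in each case. ∎

### B.3 Proof of Proposition 5

Under $P$ and $Q$, the pair memberships of the samples have the same law. Given these memberships, different pairs are independent under both laws. Let $\eta$ be admissible.

(a) Take $\delta=1$. A sample that is alone in its pair is uniform on that pair under both laws. We can therefore couple the labels so that they differ only at samples sharing a pair with another sample. The expected number of these is at most $2bB$.

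Thus $\mathbb E_QD\le\mathbb E_PD+2bB$. By (6) and $\Delta\le2$,

$$
\frac{\Delta^2}9\le\frac4{\Delta^2}\big(A\mathcal L(\nu)+\eta\big)+8Ab.
$$

The last term is at most $\Delta^2/18$, which proves (a).

(b) Suppose $b\delta^2\le1/32$, and set $S_j=N_{2j-1}-N_{2j}$. Given the pair totals, couple the two laws of each $S_j$ maximally. Cauchy–Schwarz and Lemma 7 with $p=2$ give

$$
\mathbb E|S_j-S_j'|\le\mathbb E_P\big[|S_j|\,|\Lambda_{\{j\}}-1|\big]
\le\sqrt{2b}\sqrt{e^{400b^2\delta^4}-1}\le40b^{3/2}\delta^2.
$$

Since $|D(N)-D(N')|\le\frac12\sum_j|S_j-S_j'|$, we get $\mathbb E_QD\le\mathbb E_PD+10B\sqrt b\,\delta^2$. The $W_2$ guarantee and (6) imply

$$
\frac{\Delta^2\delta}3\le\frac4{\Delta^2}\big(A\mathcal L(\nu)+\eta\big)+40A\sqrt b\,\delta^2.
$$

Taking $\delta=b^{-1/2}\min\{1/6,\Delta^2/(240A)\}$ proves the lower bound.

With equal quotas, a uniformly chosen sample and its target form a coupling of $\mu$ and $\nu$. Hence $W_2(\mu,\nu)^2\le\mathcal L(\mu)$. Moreover, $\mathcal L(\nu)\le4\,\mathbb E_u(N_1-b)_+/b\le2/\sqrt b$. ∎

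## Appendix C Upper Bounds

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line. For the constraint (2), write

$$
F_M(\delta)=\mathbb E_{w^\delta}(H-M)_+.
$$

### C.1 Curvature of the Expected Overflow

**Lemma 9 (Reduction and curvature).** If $\mathrm{TV}(w,u)=\delta$, then $\mathbb E_w(H-M)_+\ge F_M(\delta)$. Moreover, $F_M'(0)=0$ and

$$
F_M''(\delta)\ge\frac{B(B-1)}{K^2}\,\mathbb E\big[U\,\mathbf 1\{H(N')\ge M\}\big].
\tag{8}
$$

Here $N'$ counts $B-2$ independent labels of law $w^\delta$, and $U=\#\{k\le2h:N'_k=m-1\}$.

*Proof.* Let $G(j)$ be the sum of the $j$ largest entries of $w$, minus $j/K$. This sequence is concave, vanishes at $0$ and $K$, and has maximum $\delta$. Hence $G(j)\ge\delta\min(j,K-j)/K$. The right side is the corresponding sequence for $w^\delta$. Thus $w$ majorizes $w^\delta$, and (F3) proves the first claim.

Swapping the two centers in every pair shows that $F_M$ is even, so $F_M'(0)=0$.

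Write $w^\delta=u+\delta x$ and $\varphi(j)=(j-M)_+$. Differentiating the product law twice gives

$$
F_M''(\delta)=B(B-1)\sum_{k,l}x_kx_l\,\mathbb E\,\varphi\big(H(N'+e_k+e_l)\big).
$$

Put $H'=H(N')$ and $a_k=\mathbf 1\{N_k'\ge m\}$, and let $\nabla$ denote the forward difference. Then

$$
\begin{aligned}
\varphi\big(H(N'+e_k+e_l)\big)={}&\varphi(H')+(a_k+a_l)\nabla\varphi(H')+a_ka_l\nabla^2\varphi(H')\\
&+\mathbf 1\{k=l,\ N_k'=m-1\}\nabla\varphi(H').
\end{aligned}
$$

The first two terms contribute zero because $\sum_kx_k=0$. The third contributes $(\sum_kx_ka_k)^2\nabla^2\varphi(H')\ge0$. The fourth gives (8), since $\nabla\varphi(H')=\mathbf 1\{H'\ge M\}$ and $x_k^2=K^{-2}$ for $k\le2h$. ∎

### C.2 Cost at the Reference

**Lemma 10 (Overflow beyond the pool).** The pooled rule satisfies $\mathbb E_uD\le3+\sqrt{K/\ell}$.

*Proof.* Let $f=(H-t-1)_+$, so that $D\le3+f$. By the choice of $t$, we have $\Pr(H\ge t+1)<\tau$.

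A variable $Y\in[y_0,y_1]\subset[0,\infty)$ with mean $y>0$ satisfies

$$
\operatorname{Ent}Y\le\frac{\operatorname{Var}Y}y\le\frac{(y_1-y)(y-y_0)}y\le(\sqrt{y_1}-\sqrt{y_0})^2.
$$

Thus $\operatorname{Ent}_i(f^2)$ is at most the squared oscillation of $f$ in label $i$.

This oscillation is at most one. If it is nonzero, some value of label $i$ gives $H\ge t+2$, so every value gives $H\ge t+1$. By (F2), $\operatorname{Ent}(f^2)\le B\tau$.

Since $\Pr(f>0)\le\tau$, Jensen's inequality gives $\operatorname{Ent}(f^2)\ge\log(1/\tau)\,\mathbb Ef^2$. Also $\log(1/\tau)\ge\ell/2$. Therefore

$$
\mathbb Ef\le\sqrt{\tau\,\mathbb Ef^2}\le\tau\sqrt{2B/\ell}\le\sqrt{K/\ell}.\qquad∎
$$

### C.3 Proof of Theorem 2

**Part (a).** Since $\ell\le K$, Lemma 10 and (6) give the bound on $\mathcal L(\nu)$. By Lemmas 6 and 9, it remains to prove

$$
F_M(\delta)\ge cB\delta^2\qquad(0\le\delta\le1).
\tag{9}
$$

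*Small imbalance.* Let $\delta\le\delta_1=1/(2\sqrt b)$. Replace the entries of $N'$ by independent Poisson variables with means $(B-2)w_k^\delta$. These means lie in $[b/4,3b/2]$ and within $3\sqrt b$ of $m-1$. By (F4), each variable equals $m-1$ with probability at least $c_0/\sqrt b$, for an absolute $c_0>0$.

In the Poisson model, Chernoff's inequality bounds the probability of $U<c_0h/\sqrt b$ by $\exp(-c_0h/(4\sqrt b))$. Conditioning on the total being $B-2$ recovers $N'$ and multiplies probabilities by at most $e\sqrt B$. Since $b\le K$,

$$
\Pr\big(U<c_0h/\sqrt b\big)\le eK\exp(-c_0\sqrt K/12)\le\tau/2
\tag{10}
$$

for $K\ge K_0$.

Adding two labels raises $H$ by at most two, and $w^\delta$ majorizes $u$. Thus (F3) gives

$$
\Pr(H(N')\ge M)\ge\Pr\nolimits_{w^\delta}(H\ge t)\ge\Pr\nolimits_u(H\ge t)\ge\tau.
$$

Together with (8) and (10), this yields

$$
F_M''(\delta)\ge\frac{B(B-1)}{K^2}\cdot\frac{c_0h}{\sqrt b}\cdot\frac\tau2\ge cB.
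$$

Integrating twice proves (9) on $[0,\delta_1]$.

*Large imbalance.* With pool size zero, the indicator in (8) equals one. The same estimates give $F_0''\ge cB\sqrt b$ on $[0,\delta_1]$. The function $F_0$ is convex on $[0,1]$, so for $\delta\ge\delta_1$,

$$
F_0(\delta)-F_0(0)\ge\frac\delta{\delta_1}\big(F_0(\delta_1)-F_0(0)\big)\ge cB\delta.
$$

By (F1) and the definition of $t$, we have $M\le t\le F_0(0)+\sqrt{B\ell}$. Jensen's inequality now gives

$$
F_M(\delta)\ge F_0(\delta)-M\ge cB\delta-\sqrt{B\ell}.
$$

Here $B\delta\ge\sqrt{BK}/2$ and $\ell\le1+\log K$. For $K\ge K_0$, the right side is therefore at least $cB\delta/2$. This completes (9).

**Part (b).** If $b$ is below an absolute constant $b_0$, take any feasible capacity and use $\eta=4$ and $\mathcal L(\nu)\le4$.

Suppose $b\ge b_0$, with $b_0$ large. Put

$$
v=b(1-1/K),\qquad y=\sqrt{v\log b},\qquad m=\lceil b+y\rceil,\qquad M=0.
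$$

Under $u$, (F4) gives $\Pr(N_1=m)\le C/b$. For $j\ge m$,

$$
\frac{\Pr(N_1=j+1)}{\Pr(N_1=j)}=\frac{B-j}{(j+1)(K-1)}\le\frac bm.
$$

Consequently,

$$
\mathbb E_uD\le\frac{CK}b\sum_{i\ge1}i(b/m)^i\le\frac{CK}b\Big(\frac m{m-b}\Big)^2\le\frac{CK}\ell.
$$

We next verify (9). For $\delta\le2y/b$, the count $N_k'$ at a heavier center has mean within $y+O(1)$ of $m-1$. Its variance is $v\big(1+O(\sqrt{\log b/b})\big)$. By (F4), $\Pr(N_k'=m-1)\ge c/b$. Then (8) gives $F_0''\ge cB$ on this interval.

For $\delta\ge2y/b$, Jensen's inequality at the heavier centers gives

$$
F_0(\delta)\ge h\big(b(1+\delta)-m\big)\ge hb\delta/4\ge cB\delta^2.
$$

Thus (9) holds. By Lemmas 6 and 9, $\eta=0$ is admissible, and $\mathcal L(\nu)\le C(K/\ell)/B$. ∎

### C.4 Proof of Corollary 3

Choose an image uniformly from the batch. Let $z_1,z_2$ be its view representations, $q$ their normalized midpoint, and $c$ the assigned center. The perturbed target is within $2\varepsilon$ of $c$. By (4),

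$$
x:=\Big(\tfrac12\mathbb E\|z_1-c\|^2+\tfrac12\mathbb E\|z_2-c\|^2\Big)^{1/2}\le\mathcal E+2\varepsilon.
$$

For either view, $\|z_j-q\|\le\|z_1-z_2\|\le\|z_1-c\|+\|z_2-c\|$. Writing $\mu_q$ for the law of $q$, we obtain

$$
W_1(\mu_f,\mu_q)\le2x,\qquad \sqrt{\mathcal L(\mu_q)}\le3x.
$$

Apply Theorem 2(a) to $\mu_q$, and use $W_1(\nu,\nu_\varepsilon)\le2\varepsilon$. ∎

## Appendix D Proof of Theorem 4

Put $m_*=144Ab_*/\Delta^2$.

### D.1 Large Capacities

Suppose $m>m_*$. Let $\mu$ be uniform on $\lceil K/2\rceil$ centers, so that $W_1(\mu,\nu)\ge\Delta/3$.

By Markov's inequality, a given sample shares its center with at least $m$ others with probability at most $2b/m$. The number of such samples bounds $D$. Hence $\mathcal L(\mu)\le8b/m$, and

$$
W_1(\mu,\nu)^2-A\mathcal L(\mu)\ge\Delta^2/18.
$$

Since $\inf\mathcal L\ge0$, the claim follows.

### D.2 Small Capacities

Suppose $m\le m_*$, $K\ge m_*+4$ and $\chi\le1/2$. We construct a law whose cost is below $\mathcal L(\nu)$ by a constant.

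**The perturbed law.** Let $\bar k$ be the partner of a paired center $k$, and let $\omega$ be the angle between them. Among any three unit vectors, some squared distance is at most $3$. Thus $\Delta^2\le3$, and all squared center distances lie in $[\Delta^2,7/2]$. It follows that $\sin^2\omega\ge\Delta^2/8$.

Rotate $c_k$ toward $c_{\bar k}$ by an angle $\psi>0$ to obtain $z_k$. Taylor's theorem and $\|z_k-c_k\|\le\psi$ give

$$
\begin{aligned}
\|z_k-c_k\|^2&\le\psi^2,\\
\|z_k-c_{\bar k}\|^2&\le\Delta^2+\chi-\Delta\psi/2+\psi^2,\\
\|z_k-c_l\|^2&\le\Delta^2+\chi+2\psi\quad\text{for all }l.
\end{aligned}
\tag{11}
$$

For an unpaired center, set $z_k=c_k$.

To sample from $\mu$, draw a uniform label $k$ and mark it independently with probability $\theta\le1/2$. Output $z_k$ if it is marked, and $c_k$ otherwise.

**A feasible assignment.** Call a paired center $k$ *good* if $N_k=m+1$, exactly one of its samples is marked, and $N_{\bar k}=0$. This has probability at least

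$$
\binom B{m+1}K^{-(m+1)}(1-2/K)^B\,\theta\,2^{-m}
\ge(m+1)^{-(m+1)}e^{-4b_*}2^{-m}\theta.
$$

The expected number of good centers is therefore at least $c_1\theta B$, for some $c_1=c_1(m_*,b_*)\in(0,1]$.

At each good center, send the marked sample to the partner. At every other overfull center, remove the excess, choosing unmarked samples first. Place the removed samples in the remaining free slots, which suffice because $Km\ge B$. Exactly $H(N)$ samples move.

Outside the good centers, a marked sample moves only if its center contains another marked sample. The expected number of such samples is at most $b_*\theta^2B$.

By (11) and $\mathcal L(\nu)\ge\Delta^2\mathbb E_uH/B$,

$$
\mathcal L(\mu)\le\mathcal L(\nu)+\chi-\theta\psi\Big(\frac{c_1\Delta}2-\psi-2b_*\theta\Big).
$$

Choose $\psi=c_1\Delta/8$ and $\theta=c_1\Delta/(16b_*)$, and set $c_2=\theta\psi c_1\Delta/8$. If $\chi\le c_2$, then

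$$
\inf\mathcal L\le\mathcal L(\nu)-c_2.
$$

**Distance of the minimizers.** On the sphere, $\|z-c_k\|^2=2-2z^\top c_k$ is $2$-Lipschitz in $z$. Coupling two batches sample by sample shows that $\mathcal L$ is $2$-Lipschitz in $W_1$. It therefore attains its minimum on the compact space of laws on the sphere.

Every minimizer $\mu^\star$ satisfies $W_1(\mu^\star,\nu)\ge c_2/2$ and has zero excess cost. The theorem follows with $c=\min\{\Delta^2/18,\ c_2^2/4\}$. ∎
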